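\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\calP}{\mathcal P}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\operatorname{dist}_{\diamond}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbf E}

\title{A Short Proof of Efficient Unitary Learning\\ via Pauli Dimensionality and Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

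\begin{document}
\maketitle

\begin{abstract}
Grewal and Liang proved that an $n$-qubit unitary $U$ can be learned efficiently in diamond distance if it conjugates a known generating set of Pauli operators to operators of small Pauli dimension or small Pauli sparsity. We give a proof made of two short lemmas and a circuit identity. It uses the fact that $U^\dagger gU$ is a Hermitian involution whose controlled version costs two queries. Its coefficients can be read off by Grover search and amplitude estimation, and exponentiating the estimate turns it into a circuit. One argument covers both cases, gives $1/\eps$ scaling in both, and needs no rounding hypothesis.

Separately, we give a short proof of their inverse-free bounds $O(2^kk/\eps)$ and $O(s^2/\eps^2)$ for learning a unitary that itself has Pauli dimension $k$ or sparsity $s$.
\end{abstract}

\section{Introduction}

Which unitaries can be learned from polynomially many queries? An arbitrary $n$-qubit unitary takes $\Theta(4^n/\eps)$ queries to learn to diamond distance $\eps$~\cite{HKOT}, so some structure is needed. Grewal and Liang~\cite{GL} found one sufficient condition that covers shallow circuits, juntas, near-Clifford circuits, matchgate circuits and several of their compositions. Their proof runs through a long analysis of tomography for approximately block-diagonal unitaries. We show that the theorem can be proved without that analysis, and without any state tomography subroutine.

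\subsection{The Framework}

A matrix is \emph{$s$-sparse} if it is a linear combination of at most $s$ Pauli operators. It has \emph{Pauli dimension} at most $k$ if those operators generate, modulo phases, a group of order at most $2^k$. A \emph{generating set} is a set of Pauli operators that generates all of them modulo phases.

\begin{theorem}[Main theorem; cf.\ {\cite[Theorem 1.1]{GL}}]\label{thm:main}
Let $G$ be a known generating set, and let $U$ be an $n$-qubit unitary such that $U^\dagger gU$ is $s$-sparse for all $g\in G$. There is an algorithm that makes $O(n^3s^2\log(ns/\delta)/\eps)$ queries to $U$ and $U^\dagger$ and, with probability at least $1-\delta$, outputs
\begin{enumerate}
\item[(i)] in time $\poly(n,s)\log(1/\delta)/\eps$, a unitary circuit $C$ on $2n$ qubits with $\dd(C,U^\dagger\otimes U)\le\eps$;
\item[(ii)] after further classical computation, an $n$-qubit unitary $V$ with $\dd(U,V)\le\eps$.
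\end{enumerate}
In particular, this holds with $s=2^k$ if every $U^\dagger gU$ has Pauli dimension at most $k$.
\end{theorem}

The access model and the two outputs are those of \cite[Theorems 8.2 and 8.4]{GL}. There too, the efficient output is the $2n$-qubit circuit, and the guarantee for $V$ is information-theoretic. In the sparse case Theorem~\ref{thm:main} is stronger than the original statement, which has $1/\eps^2$ in place of $1/\eps$ and is time efficient under the hypothesis that the estimates can be efficiently rounded to unitaries.

Grewal and Liang deduce their theorem from two learners that use only forward queries. We do not need these learners for Theorem~\ref{thm:main}. They are of interest in their own right, so we reprove them in the independent Section~\ref{sec:forward}.

\begin{theorem}[cf.\ {\cite[Theorem 1.2]{GL}}]\label{thm:forward}
Given queries to $U$ alone, the following can be done with probability at least $1-\delta$, in time polynomial in $n$ and the stated number of queries.
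\begin{enumerate}
\item[(a)] If $U$ has Pauli dimension at most $k$, then $O(2^k(k+\log(1/\delta))/\eps)$ queries suffice to find a unitary $V$ with $\dd(U,V)\le\eps$, supported on the group generated by the Pauli support of $U$.
\item[(b)] If $U$ is $s$-sparse, then $O(s(s+\log(1/\delta))/\eps^2)$ queries suffice to find a matrix $B$, supported on the Pauli support of $U$, that is within $\eps/4$ of $U$ in operator norm up to a phase.
\end{enumerate}
These tasks require $\Omega(2^k/\eps)$ and $\Omega(s/\eps)$ queries, respectively.
\end{theorem}

In (b), the unitary polar factor of $B$ is within diamond distance $\eps$ of $U$. As in \cite[Theorem 7.4]{GL}, computing it is not included in the running time. We do not track the exponents in running times.

\subsection{Applications}

The circuit classes treated in~\cite{GL} enter through the hypothesis on $U^\dagger gU$, which is unchanged here. One numerical improvement is immediate. Let $U=FW$, with $F$ a matchgate circuit and $W$ a Clifford circuit, and let $G$ consist of the $2n$ Majorana operators. Each $U^\dagger gU$ is $2n$-sparse, so $O(n^5\log n/\eps)$ queries suffice for constant $\delta$, compared with $O(n^7/\eps^2)$ in \cite[Theorem 1.5]{GL}. For $U=WF$, apply the theorem to $U^\dagger$.

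\subsection{Technical Overview}

\paragraph{The earlier proof.}
For Pauli dimension $k$, the proof in~\cite{GL} learns most of the support, puts two nested subgroups in symplectic normal form, and projects onto block-diagonal matrices by a linear combination of unitaries. It then learns the columns by state tomography, bounds the errors by random matrix theory, aligns the column phases, and bootstraps. The sparse case has a second tomography algorithm and three special rounding procedures. Two further arguments pass from the generators to outputs (i) and (ii).

\paragraph{Our proof of the framework.}
Those learners treat $A=U^\dagger gU$ as an arbitrary unitary given by forward queries. But $A$ is its own inverse, and controlling $g$ controls $A$. So Grover search finds its large Pauli coefficients, and amplitude estimation measures them, signs included. Moreover $A=\exp(\frac{i\pi}{2}(I-A))$, and the right side stays unitary when $A$ is replaced by any Hermitian estimate. This replaces rounding. Finally, we write the swap of two registers as a circuit of controlled generators and substitute the estimates. That gives (i), and (ii) follows from (i).

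The ingredients are known. Montanaro and Osborne~\cite{MO} learned Hermitian unitaries, including Heisenberg-evolved Pauli operators, by finding and estimating their large coefficients. Recovering $U^\dagger\otimes U$ from conjugated swaps goes back to Arrighi, Nesme and Werner~\cite{ANW}. It was brought to learning by Huang et al.~\cite{HLB} and is also used in~\cite{GL}. Grewal and Liang offer amplitude amplification as an optional way to find the support, and they remark that with inverse queries the tomography of~\cite{ACGN} learns a sparse unitary at rate $1/\eps$. Block encodings give another way to implement a non-unitary estimate, as a channel with ancillas (\cite[Remark 7.8]{GL} and~\cite{HH}). Our contribution is to use the involution property in both the learning and the compiling step, after which textbook subroutines suffice.

\paragraph{Learning with forward queries.}
For Theorem~\ref{thm:forward} we run pure-state tomography once, on the Choi state restricted to the sampled support. The error points in a uniformly random direction, and a moment calculation shows that such a direction has small operator norm. Randomness of the error direction was exploited by Haah, Kothari, O'Donnell and Tang~\cite{HKOT}, and Mele and Bittel~\cite{MB} applied it to whole Choi states of unstructured channels. We combine this with the Choi-state reduction that~\cite{GL} use in the sparse case, and finish with a direct proof of a variant of the bootstrap in~\cite{HKOT}.

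\subsection{Open Problems}

We do not address three questions raised in~\cite{GL}: whether the framework has a time-efficient version without $U^\dagger$, whether the factor $k$ in Theorem~\ref{thm:forward}(a) is needed, and whether sparse estimates can be efficiently rounded to \emph{sparse} unitaries.

\section{Preliminaries}

Throughout, $0<\eps,\delta\le1/2$, and $s$ or $k$ is known. A query is an uncontrolled application of $U$ or $U^\dagger$. Time counts arbitrary one- and two-qubit gates and arithmetic operations.

Let $\calP=\{I,X,Y,Z\}^{\otimes n}$, which modulo phases is the group $\mathbb F_2^{2n}$. We write $\langle S\rangle$ for the subgroup generated by $S$, and $\tau=2^{-n}\tr$. Every matrix has an expansion $M=\sum_{P\in\calP}M_PP$ with $M_P=\tau(PM)$, and the coefficients are real if $M$ is Hermitian. Put $\supp M=\{P:M_P\ne0\}$ and $\norm M_2^2=\tau(M^\dagger M)=\sum_P|M_P|^2$. The operator norm satisfies
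\begin{equation}\label{eq:norms}
\norm M_2\le\norm M\le\sum_P|M_P|\le\sqrt{|\supp M|}\,\norm M_2 .
\end{equation}
Applying a unitary $M$ to half of $n$ EPR pairs, and changing from the Bell basis to the computational basis, prepares its \emph{Choi state} $\ket M=\sum_PM_P\ket P$.

Let $\dist(M,M')=\min_\theta\norm{M-e^{i\theta}M'}$, and let $\dd(U,V)$ be the diamond norm of the difference of the two unitary channels. Then $\dd(U,V)\le2\dist(U,V)$. If the factors in a product of unitaries are replaced by other unitaries, the errors in $\dist$ at most add. We write $\Lambda(M)=I\otimes\ket0\!\bra0+M\otimes\ket1\!\bra1$ for controlled-$M$.

The proof of Theorem~\ref{thm:main} uses two standard facts.

\begin{fact}[Search and amplitude estimation {\cite[Theorems 3 and 12]{BHMT}}]\label{fact:grover}
Let a circuit $Q$ prepare $\sum_x\alpha_x\ket x$, let a second circuit mark some strings, and let $p=\sum_{x\text{ marked}}|\alpha_x|^2$. For $0<\gamma,\beta\le1/2$, each of the following uses $O(\log(1/\beta)/\gamma)$ calls to $Q$, $Q^\dagger$ and the marking circuit, with polynomially many other gates per call.
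\begin{enumerate}
\item[(a)] Return either ``none'' or a marked $x$ with $\alpha_x\ne0$. If $p\ge\gamma^2$, then ``none'' has probability at most $\beta$.
\item[(b)] Return $\hat p\in[0,1]$ such that $|\hat p-p|\le\gamma$ except with probability $\beta$.
\end{enumerate}
\end{fact}

The dependence on $\beta$ comes from truncating and repeating the search, and from taking a median of estimates. In (a), $\alpha_x\neq0$ because Grover iterations stay in the span of the marked and unmarked parts of the state.

\begin{fact}[Duhamel and Lie--Trotter bounds; see e.g.\ \cite{CSTWZ}]\label{fact:trotter}
For Hermitian matrices $K,K',K_j$ and an integer $J\ge1$,
\[
\norm{e^{iK}-e^{iK'}}\le\norm{K-K'},
\qquad
\Bigl\|e^{i\sum_jK_j}-\Bigl(\prod_je^{iK_j/J}\Bigr)^{J}\Bigr\|\le\frac1J\Bigl(\sum_j\norm{K_j}\Bigr)^2 .
\]
\end{fact}

\section{Learning One Conjugated Generator}\label{sec:one}

Fix $g\in\calP$ and suppose that $A=U^\dagger gU$ is $s$-sparse. Then $A=A^\dagger=A^{-1}$, and
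\begin{equation}\label{eq:control}
\Lambda(A)=(U^\dagger\otimes I)\,\Lambda(g)\,(U\otimes I).
\end{equation}
So $A$, $\Lambda(A)$ and their inverses cost two queries each. Let $0<\eta,\beta\le1/2$.

\begin{lemma}[Reading the coefficients]\label{lem:learn}
With $O(s^2\log(s/\beta)/\eta)$ queries, and $\poly(n,s)$ time per query, one can find an $s$-sparse matrix $\hat A$ with coefficients in $[-1,1]$ such that $\norm{\hat A-A}\le\eta$ except with probability $\beta$.
\end{lemma}

\begin{proof}
Put $\gamma=\eta/s$, and give each call to Fact~\ref{fact:grover} failure probability $\beta/(2s+1)$.

Start with $S=\emptyset$. Search the state $\ket A$ for a label outside $S$, add it to $S$, and repeat until the answer is ``none''. Every label found lies in $\supp A$, so there are at most $s+1$ searches. If no search fails, then at the end $|A_P|<\gamma$ for all $P\notin S$.

For each $P\in S$, consider the Hadamard test that applies $\Lambda(PA)$ to half of $n$ EPR pairs with the control in the state $\ket+$. It finds the control in $\ket+$ with probability $(1+\tau(PA))/2=(1+A_P)/2$. Estimating this probability to within $\gamma/2$ gives $\hat A_P\in[-1,1]$ with $|\hat A_P-A_P|\le\gamma$.

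Let $\hat A=\sum_{P\in S}\hat A_PP$. If none of the at most $2s+1$ calls fails, then $\hat A-A$ has at most $s$ nonzero coefficients, each of modulus at most $\gamma$. Hence $\norm{\hat A-A}\le s\gamma=\eta$. Each call uses $O(\log(s/\beta)/\gamma)$ queries.
\end{proof}

\begin{lemma}[Exponentiating the estimate]\label{lem:exp}
Given such an $\hat A$ with $\norm{\hat A-A}\le\eta$, one can write down in time $\poly(n,s)/\eta$ a unitary circuit on $n+1$ qubits that is within $3\eta$ of $\Lambda(A)$ in operator norm.
\end{lemma}

\begin{proof}
The eigenvalues of $A$ are $\pm1$, so
\[
\Lambda(A)=\exp\Bigl(\frac{i\pi}{2}\,(I-A)\otimes\ket1\!\bra1\Bigr).
\]
By Fact~\ref{fact:trotter}, replacing $A$ by $\hat A$ on the right changes it by at most $\pi\eta/2$. The new exponent is a sum of at most $s+1$ terms $i\theta P\otimes\ket1\!\bra1$ with $|\theta|\le\pi/2$. The exponential of such a term is a controlled Pauli rotation, which takes $O(n)$ gates. The product formula with $J=O(s^2/\eta)$ steps adds error at most $\eta$.
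\end{proof}

\section{The Framework for Learning Structured Circuits}\label{sec:framework}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Drop phases, so that $G\subseteq\calP$. Let $m=|G|$, and write each of the single-qubit operators $X_j,Z_j$ as a phase times a product of at most $L$ elements of $G$. Using Gaussian elimination over $\mathbb F_2$ to discard redundant generators in advance, we can arrange $m=L=2n$.

Take two $n$-qubit registers. Let $\Lambda_j(M)$ apply $M$ to the first register, controlled on qubit $j$ of the second, and let $H_j$ be the Hadamard gate on that control qubit. The three-CNOT circuit for a swap shows that the swap of the registers is
\[
\SWAP=\prod_{j=1}^n\Lambda_j(X_j)\,H_j\,\Lambda_j(Z_j)\,H_j\,\Lambda_j(X_j).
\]
Now $\Lambda_j(\omega g_1\cdots g_l)=\Lambda_j(\omega I)\Lambda_j(g_1)\cdots\Lambda_j(g_l)$, and $\Lambda_j(\omega I)$ is a phase gate on the control. So $\SWAP$ has a known circuit consisting of at most $3nL$ gates $\Lambda_j(g)$ with $g\in G$, together with one-qubit gates on the second register.

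Conjugation by $U\otimes I$ fixes the one-qubit gates and, by \eqref{eq:control}, turns $\Lambda_j(g)$ into $\Lambda_j(U^\dagger gU)$. Since
\[
U^\dagger\otimes U=\bigl[(U^\dagger\otimes I)\,\SWAP\,(U\otimes I)\bigr]\,\SWAP,
\]
we have a circuit for $U^\dagger\otimes U$ whose only unknown gates are at most $3nL$ gates $\Lambda_j(U^\dagger gU)$.

Apply Lemma~\ref{lem:learn} to each $g\in G$ with $\eta=\eps/(72nL)$ and $\beta=\delta/m$, and replace each unknown gate by the circuit from Lemma~\ref{lem:exp}. With probability at least $1-\delta$, the resulting circuit $C$ satisfies $\dist(C,U^\dagger\otimes U)\le9nL\eta=\eps/8$. The number of queries is
\[
O\bigl(mnL\,s^2\log(ms/\delta)/\eps\bigr),
\]
and the two lemmas give the time bound. This proves (i).

For (ii), let $V$ minimize $\dist(C,V^\dagger\otimes V)$ over a finite $\eps/16$-net of the $n$-qubit unitaries in operator norm. The net point nearest to $U$ shows that the minimum is at most $\eps/4$. Hence $\dist(V^\dagger\otimes V,U^\dagger\otimes U)\le3\eps/8$. Discarding the first register gives
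\[
\dd(U,V)\le\dd(U^\dagger\otimes U,V^\dagger\otimes V)\le\eps.\qedhere
\]
\end{proof}

\begin{remark}
For Pauli dimension $k$, the sharper count $O(mnL\,2^kk\log(m/\delta)/\eps)$ of \cite[Remark 8.6]{GL} follows from the same circuit. The unitary $\Lambda(U^\dagger gU)$ has Pauli dimension at most $k+1$, so one can learn it to $\dist\le\eta$ with the algorithm of Section~\ref{sec:boot} in place of Lemmas~\ref{lem:learn} and~\ref{lem:exp}.
\end{remark}

\section{Learning Pauli Dimensionality and Sparsity Without the Inverse}\label{sec:forward}

This section proves the upper bounds in Theorem~\ref{thm:forward}. We identify a matrix with its vector of Pauli coefficients, so unit vectors are matrices with $\norm M_2=1$. We use ordinary pure-state tomography in the following form.

\begin{fact}[{\cite[Theorem 2]{GKKT}, \cite[Proposition 2.2]{HKOT}}]\label{fact:tomo}
Measure $N$ copies of a unit vector $\psi\in\mathbb C^D$, $D\ge2$, in independent Haar-random bases, and take a top eigenvector of the sum of the observed projectors. Up to a phase it equals $\sqrt{1-t^2}\,\psi+tw$, where $t\in[0,1]$ and $w$ is a uniformly random unit vector orthogonal to $\psi$. Except with probability $\beta$, $t^2=O((D+\log(1/\beta))/N)$.
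\end{fact}

For invertible $M$, let $\pol(M)=M(M^\dagger M)^{-1/2}$. If $R$ is unitary and $\norm{M-R}\le\eta<1$, then the singular values of $M$ are within $\eta$ of $1$. So $\norm{\pol(M)-M}\le\eta$, and
\begin{equation}\label{eq:polar}
\norm{\pol(M)-R}\le2\eta .
\end{equation}

\subsection{The Base Algorithm}

The first lemma is the usual moment proof of the noncommutative Khintchine inequality~\cite{LP}, which is especially short for Pauli operators.

\begin{lemma}\label{lem:random}
Let $S\subseteq\calP$ have $D\ge2$ elements, with $|\langle S\rangle|\le2^r$. Let $w$ be a uniformly random unit vector in a fixed hyperplane of the complex span of $S$. Then $\Pr[\norm w^2>8q]\le2^{r-q}$ for every integer $q\ge1$.
\end{lemma}

\begin{proof}
Let $\Gamma_1=\sum_{P\in S}x_PP$ with independent standard real Gaussians $x_P$. Every monomial in the $x_P$ has nonnegative mean, and $|\tau(P_1\cdots P_{2q})|\le1$. Therefore
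\[
\E\tau(\Gamma_1^{2q})\le\E\Bigl(\sum_{P\in S}x_P\Bigr)^{2q}=(2q-1)!!\,D^q\le(qD)^q .
\]
The matrix $\Gamma_1$ is Hermitian and $\Gamma_1^q$ is supported on $\langle S\rangle$, so \eqref{eq:norms} gives $\norm{\Gamma_1}^{2q}=\norm{\Gamma_1^q}^2\le2^r\tau(\Gamma_1^{2q})$.

Let $\Gamma=\Gamma_1+i\Gamma_2$, where $\Gamma_2$ is an independent copy. Its orthogonal projection onto the hyperplane can be written as $\rho w$, where $\rho\ge0$, $w$ and $\Gamma-\rho w$ are independent, the last has mean zero, and $\E\rho^2=2(D-1)\ge D$. Applying Jensen's inequality twice, and then the triangle inequality,
\begin{equation}\label{eq:jensen}
D^q\E\norm w^{2q}\le\E\norm{\rho w}^{2q}\le\E\norm\Gamma^{2q}\le4^q\E\norm{\Gamma_1}^{2q}\le2^r(4qD)^q .
\end{equation}
Markov's inequality finishes the proof.
\end{proof}

We treat the two promises together. If $U$ has Pauli dimension at most $k$, put $T=\langle\supp U\rangle$, $s=2^k$ and $r=k$. If $U$ is $s$-sparse, put $T=\supp U$ and $r=s$. In both cases $|T|\le s$ and $|\langle T\rangle|\le2^r$.

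\begin{proposition}\label{prop:base}
With $O(s(r+\log(1/\delta))/\eps^2)$ forward queries, and $\poly(n,s)$ time per query, one can find a matrix $B$ supported on $T$ such that $\dist(B,U)\le\eps$ except with probability $\delta$.
\end{proposition}

\begin{proof}
Put $\ell=\lceil\log_2(4/\delta)\rceil$, $q=r+\ell$, $\mu=\eps^2/(8s)$ and $N=\lceil\kappa sq/\eps^2\rceil$, for a large constant $\kappa$.

First we find most of the support, as in~\cite{GIKL,GL}. Measure $N$ copies of $\ket U$. Let $S\subseteq T$ be the group generated by the outcomes under the first promise, and the set of outcomes under the second. As the samples arrive, $S$ grows at most $r$ times. While the missing weight $\nu=\sum_{P\notin S}|U_P|^2$ exceeds $\mu$, each sample enlarges $S$ with conditional probability at least $\mu$. So the probability that $\nu>\mu$ at the end is at most $\Pr[\mathrm{Bin}(N,\mu)\le r]\le\delta/4$, by a Chernoff bound. Assume $\nu\le\mu$, and let $\psi$ be the normalized restriction of $U$ to $S$. Then $\norm{\psi-U}_2^2=2-2\sqrt{1-\nu}\le2\mu$, so $\norm{\psi-U}\le\eps/2$ by \eqref{eq:norms}. If $|S|=1$, output its element.

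Otherwise, take $2N$ more copies of $\ket U$ and measure only whether the label lies in $S$. Except with probability $\delta/4$, at least $N$ of them become copies of $\ket\psi$. Apply Fact~\ref{fact:tomo} to $N$ of these, in dimension $D=|S|\le s$; each measurement takes $\poly(n,s)$ gates. Up to a phase, the output is $B=\sqrt{1-t^2}\,\psi+tw$. By Fact~\ref{fact:tomo} and Lemma~\ref{lem:random}, except with probability $\delta/2$,
\[
t^2=O\bigl((D+\ell)/N\bigr)\qquad\text{and}\qquad\norm w^2\le8q .
\]
Also $\norm\psi\le2$, and $1\le\norm w^2\le s$ by \eqref{eq:norms}. Hence
\[
\dist(B,\psi)\le2t^2+t\norm w\le3t\norm w,
\qquad
t^2\norm w^2=O\Bigl(\frac{Dq+\ell s}{N}\Bigr)=O(\eps^2/\kappa).
\]
For large $\kappa$ this gives $\dist(B,\psi)\le\eps/2$.
\end{proof}

Taking $r=s$ and accuracy $\eps/4$ proves Theorem~\ref{thm:forward}(b).

\subsection{Reaching Heisenberg Scaling}\label{sec:boot}

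Following~\cite{HKOT}, we improve an estimate $V$ by learning a power of $UV^\dagger$ to constant accuracy. Put $c=1/36$.

\begin{lemma}\label{lem:halve}
Let $p\ge1$ be an integer and let $U,V$ be unitaries with $\dist(U,V)\le c/p$. Suppose that $\dist(B,(UV^\dagger)^p)\le c/8$, and choose the phase of $B$ so that $\tau(B)\ge0$. Then $V'=\pol\bigl(I+(B-I)/p\bigr)V$ satisfies $\dist(U,V')\le c/(2p)$.
\end{lemma}

\begin{proof}
Choose the phase of $U$ so that $R=UV^\dagger$ has $\norm{R-I}\le c/p$, and hence $\norm{R^p-I}\le c$. Choose $\theta\in[-\pi,\pi]$ with $\norm{B-e^{i\theta}R^p}\le c/8$. Taking traces gives $|\tau(B)-e^{i\theta}|\le9c/8$. Since $\tau(B)\ge0$, this forces $|\theta|\le\frac\pi2\cdot\frac{9c}8\le2c$.

Write $e^{i\theta/p}R=I+\Delta$, so that $\norm\Delta\le3c/p$. As $I+\Delta$ is unitary,
\[
\norm{(I+\Delta)^p-I-p\Delta}=\Bigl\|\sum_{j=0}^{p-1}\bigl((I+\Delta)^j-I\bigr)\Delta\Bigr\|\le\frac{p^2\norm\Delta^2}{2}\le\frac{9c^2}{2}=\frac c8 .
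\]
Thus $\norm{B-I-p\Delta}\le c/4$, which says that $I+(B-I)/p$ is within $c/(4p)$ of the unitary $e^{i\theta/p}UV^\dagger$. Now apply \eqref{eq:polar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forward}(a)]
The span $\mathcal A$ of $T=\langle\supp U\rangle$ is closed under products and adjoints. It is closed under $\pol$ too, since $(M^\dagger M)^{-1/2}$ is a polynomial in $M^\dagger M$. Let $p_*$ be the least power of two with $p_*\ge1/\eps$. For $p=1,2,4,\dots,p_*$ we construct a unitary $V_p\in\mathcal A$ with $\dist(U,V_p)\le c/p$, and we output $V_{p_*}$.

To get $V_1$, run Proposition~\ref{prop:base} with accuracy $c/2$ and failure probability $\delta/2$, and apply $\pol$. Given $V_p$, the unitary $(UV_p^\dagger)^p$ lies in $\mathcal A$, so it has Pauli dimension at most $k$, and it costs $p$ forward queries. Learn it by Proposition~\ref{prop:base} with accuracy $c/8$ and failure probability $\delta p/(2p_*)$. Lemma~\ref{lem:halve} then gives $V_{2p}\in\mathcal A$. The failure probabilities sum to less than $\delta$. Writing $p=2^{-j}p_*$, the number of queries is at most
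\[
\sum_{j\ge0}2^{-j}p_*\cdot O\bigl(2^k(k+j+\log(1/\delta))\bigr)=O\bigl(2^k(k+\log(1/\delta))/\eps\bigr).
\]

For the running time, all estimates held at a given moment are supported on a known group with at most $k$ generators. If $k<n$, a Clifford circuit moves these generators onto the first $k$ qubits: at step $j$, act on qubits $j,\dots,n$ so that the $j$th generator becomes trivial beyond qubit $j$. So the linear algebra and the synthesis of a circuit for $V_p^\dagger$ involve only matrices of size at most $2^k$, and take time $\poly(n,2^k)$.
\end{proof}

\begin{remark}[The finer bound]
Suppose we also know that the commuting subgroups of $T$ have order at most $2^h$. By the standard normal form for Pauli subgroups, the span of any subgroup of $T$ is isomorphic, preserving adjoints and normalized trace, to the block-diagonal matrices with $2^b$ blocks of size $2^a$, where $2a+b\le k$ and $a+b\le h$. This sharpens Proposition~\ref{prop:base} in two places.

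First, $\norm M^2\le2^h\norm M_2^2$ on $\mathcal A$. So we may take $\mu=\eps^2/2^{h+3}$, and $\norm w^2\le2^h$. Second, the blocks of $\Gamma$ have independent complex Gaussian entries of variance $2^{a+b+1}$. The tail bound for the norm of a Gaussian matrix \cite[Theorem 4.4.5]{Ver} gives, for $q\ge k$,
\[
\bigl(\E\norm\Gamma^{2q}\bigr)^{1/q}=O\bigl(2^{b/q}\,2^{a+b}(2^a+q)\bigr)=O(2^k+2^hq).
\]
By \eqref{eq:jensen} and Markov's inequality, $D\norm w^2=O(2^k+2^hq)$ except with probability $2^{-q}$. Hence $N=O((2^k+2^hq)/\eps^2)$ suffices, and the final query count is $O\bigl((2^k+2^h(k+\log(1/\delta)))/\eps\bigr)$. This recovers the query bound of \cite[Corollary 6.3]{GL}, including $O(4^j\log(1/\delta)/\eps)$ for $j$-juntas, where $k=2j$ and $h=j$.
\end{remark}

\section{Lower Bounds}

The lower bounds in Theorem~\ref{thm:forward} come from the padding argument of~\cite{GL}, which we include for completeness. Assume $2\le k\le2n$, $4\le s\le4^n$ and $\eps<1/16$. By \cite[Theorem 1.2]{HKOT}, learning an arbitrary $j$-qubit unitary $W$ to diamond distance $2\eps$ with probability $2/3$ takes $\Omega(4^j/\eps)$ queries, even with inverse and controlled access. The padded unitary $W\otimes I$ has Pauli dimension at most $2j$ and is $4^j$-sparse. Given an $\eps$-estimate of it, the nearest unitary of the form $W'\otimes I$ yields a $2\eps$-estimate of $W$. Taking $j=\lfloor k/2\rfloor$ gives $\Omega(2^k/\eps)$, and taking $j=\lfloor\log_4s\rfloor$ gives $\Omega(s/\eps)$.

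\end{document}
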